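# The Modes of a Mixture of Convex Multiple Scaled Generalized Hyperbolic Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of modes of a mixture of convex multiple scaled generalized hyperbolic distributions is studied. Two Gaussian components in $p$ dimensions give at most $p+1$ modes. It is shown that two convex multiple scaled components can give $2^{p-1}+1$, and that $G$ components can give $G^{p-1}+1$. Attention is then restricted to modes separated by valleys of depth $\delta$ in the log-density. Their maximum number, over all dimensions, is found exactly: it is the packing number of the probability simplex under Chernoff information. This number has order $\delta^{-(G-1)/2}$, and that order is reached in dimension $O(\log^2(1/\delta))$. Finally, the dimension-free bound is shown to fail for every index parameter below one, and a single coalesced generalized hyperbolic distribution is shown to admit exponentially many deep modes. Proofs are given in appendices.

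## 1 Introduction

In model-based clustering, a density
$$f(x)=\sum_{g=1}^G\pi_gf_g(x),\qquad x\in\mathbb R^p,$$
with positive mixing proportions $\pi_g$, is read as describing one cluster per component. In modal clustering, the same density describes one cluster per mode. The gap between these readings has been studied mostly for Gaussian components. Ray and Lindsay (2005) located the critical points on a ridgeline, and Ray and Ren (2012) proved that two components give at most $p+1$ modes. For more components, see Améndola et al. (2020), Nguyen (2026), and Améndola and Rodriguez (2026).

Less is known for other components. Alexandrovich et al. (2013) extended the ridgeline to elliptical distributions, and Montúfar and Morton (2015) studied modes of mixtures of discrete product distributions. Polyanskiy and Wu (2020, Section 5.5) observed that log-concavity alone does not bound the number of modes. They also constructed $G$ analytic, strongly log-concave densities on the line whose mixture has $\Omega(G^2)$ modes.

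Tortora et al. (2019) introduced the multiple scaled generalized hyperbolic distribution (MSGHD) and the coalesced generalized hyperbolic distribution (CGHD). They noticed that one MSGHD can cover several clusters, and proposed a convex version (cMSGHD) as a safeguard. That safeguard acts on one component at a time, which leaves a question that does not appear to have been asked: *how many modal clusters can a mixture of $G$ convex components contain?*

After some background (Section 2), the answer is given in two parts. Convexity permits exponentially many modes (Section 3), but it places a sharp, dimension-free bound on the number of any given depth (Section 4). No such bound holds without convexity, even for one CGHD (Section 5). An explicit example follows (Section 6).

## 2 Multiple Scaled Distributions

A univariate generalized hyperbolic density with index $\lambda$ can be written
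$$h(x)\propto e^{\beta(x-\mu)}\,k_\lambda\Big(\gamma\sqrt{\kappa^2+(x-\mu)^2}\Big),\qquad k_\lambda(z)=z^{\lambda-1/2}K_{\lambda-1/2}(z),\tag{1}$$
where $\gamma>|\beta|$, $\kappa>0$, and $K_\nu$ is the modified Bessel function. Recall that $K_\nu(z)\sim\sqrt{\pi/(2z)}\,e^{-z}$ as $z\to\infty$. The parameters of Tortora et al. (2019) are $\Phi=\kappa/\sqrt{\gamma^2-\beta^2}$, $\omega=\kappa\sqrt{\gamma^2-\beta^2}$, and $\alpha=\beta\Phi$. Every density (1) is unimodal, and it is log-concave if and only if $\lambda\ge1$ (Yu, 2017, Corollary 1).

Following the construction of Forbes and Wraith (2014), an MSGHD has density $\prod_{j=1}^ph_j([\mathbf\Gamma'x]_j)$, where $\mathbf\Gamma$ is orthogonal and each $h_j$ has the form (1). It is a cMSGHD if every $\lambda_j>1$. Two boundary cases will be useful. A *hyperbolic* component has every $\lambda_j=1$, so that
$$h_j(x)\propto\exp\Big\{\beta_j(x-\mu_j)-\gamma_j\sqrt{\kappa_j^2+(x-\mu_j)^2}\Big\}.$$
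Setting every $\kappa_j=0$ here gives a *Laplace* component (cf. Franczak et al., 2015).

A CGHD has density $\varpi f_{\rm GH}+(1-\varpi)f_{\rm MSGHD}$, where $0<\varpi<1$ and the two parts share their location, scale, and skewness parameters. The multivariate generalized hyperbolic density $f_{\rm GH}$ has convex upper-level sets (Yu, 2017, Corollary 2). With zero location and identity scale,
$$f_{\rm GH}(x)\propto e^{\alpha'x}z^{\lambda_0-p/2}K_{\lambda_0-p/2}(z),\qquad z^2=(\omega_0+\|\alpha\|^2)(\omega_0+\|x\|^2).\tag{2}$$

A *mode* is a strict local maximum. Throughout, $G\ge2$.

## 3 Mixture of Convex Multiple Scaled Generalized Hyperbolic Distributions

**Theorem 1.** *Let $p\ge2$.*

1. *Some mixture of $G$ cMSGHDs on $\mathbb R^p$ has at least $G^{p-1}+1$ modes. The same holds for hyperbolic components and for Laplace components.*
2. *A mixture of $G$ Laplace components has at most $\binom{Gp}{p}\le(eG)^p$ modes.*
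3. *A mixture of two hyperbolic components has at most $5\cdot9^{4p+1}+1$ critical points.*

In both boundary families, the maximum for two components is therefore $2^{\Theta(p)}$, in contrast to the Gaussian value $p+1$.

The lower bound rests on two observations. First, if the coordinates have very different scales, then nearly parallel orthogonal frames can imitate arbitrary triangular frames (Appendix A). Second, in triangular frames, each new coordinate can fold the ridge of the mixture $G$ times (Appendix B).

Folding is an idea borrowed from linear programming; see Klee and Minty (1972), Ben-Tal and Nemirovski (2001), and the sawtooth approximation of $s^2$ by Yarotsky (2017). Zigzag arrangements for sums of absolute values appear in Rörig et al. (2009). The additional work here is to divide the folds among $G$ integrable product densities on orthogonal axes, and to make every fold a mode of their sum.

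## 4 Cluster Convexity

A mode suggests a cluster only if a valley separates it from the other modes. The following notion is in the spirit of persistence-based clustering (Chazal et al., 2013).

**Definition 1.** Let $\delta>0$. Points $x$ and $y$ are *$\delta$-separated* if they lie in different connected components of
$$\{z:f(z)\ge e^{-\delta}\min(f(x),f(y))\}.$$
The largest number of pairwise $\delta$-separated points is denoted by $N_\delta(f)$.

Moving each point $x$ to the top of its component of $\{f\ge f(x)\}$ preserves separation, so $N_\delta(f)$ counts local maxima.

For strictly positive probability vectors $t,\tau\in\mathbb R^G$, the information of Chernoff (1952) is
$$C(t,\tau)=-\log\min_{0\le r\le1}\sum_{g=1}^Gt_g^{1-r}\tau_g^r.$$
Let $A_G(\delta)$ be the largest number of such vectors with pairwise Chernoff information greater than $\delta$.

**Theorem 2.** *In every dimension, a mixture $f$ of $G$ positive log-concave densities satisfies*
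$$N_\delta(f)\le A_G(\delta).$$
*For every $G$ and $\delta$, equality holds for some mixture of $G$ cMSGHDs. As $\delta\to0$,*
$$A_G(\delta)\sim\Delta_{G-1}\frac{\sqrt\pi\,\Gamma((G+1)/2)}{\Gamma(G/2)}\,(2\delta)^{-(G-1)/2},\tag{3}$$
*where $\Delta_d$ is the optimal sphere packing density in $\mathbb R^d$.*

In particular, $A_2(\delta)\sim\pi/\sqrt{8\delta}$ and $A_3(\delta)\sim\pi/(\sqrt{12}\,\delta)$. By this measure, cMSGHD components are as flexible as arbitrary log-concave components. The mixtures constructed to give equality have dimension of order $G A_G(\delta)$, but far fewer dimensions suffice up to a constant factor.

**Theorem 3.** *For each $G$ there are $c_1,c_2>0$ such that, for all small $\delta$, some mixture $f$ of $G$ cMSGHDs in dimension at most $c_1\log^2(1/\delta)$ has $N_\delta(f)\ge c_2\delta^{-(G-1)/2}$.*

Both theorems are proved in Appendix C.

## 5 Non-Convex and Coalesced Distributions

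Theorem 2 applies whenever all index parameters are at least one. This threshold is exact (Appendix D).

**Theorem 4.** *Let $p\ge2$ and $0<\delta<\log2$. Each of the following classes contains a density on $\mathbb R^p$ with $N_\delta(f)\ge\binom p{\lfloor p/2\rfloor}$:*

1. *mixtures of two MSGHDs whose index parameters all equal any prescribed $\lambda<1$;*
2. *single CGHDs.*

*If $\delta\ge\log2$, every density in either class has $N_\delta(f)\le2$.*

Tortora et al. (2019) take a cluster to be a unimodal component. Theorem 4 shows that a coalesced component need not be one.

## 6 Illustrations

For $G=2$, the construction behind Theorem 1 is as follows. Put $\rho(u)=|u|-u/2$ and
$$U_1=\tfrac32|s_1|+\sum_{j=2}^p4^{1-j}\rho(2s_{j-1}-s_j),\qquad U_2=\tfrac32|1-s_1|+\sum_{j=2}^p4^{1-j}\rho(2-2s_{j-1}-s_j).$$
For small $\eta>0$, the function $e^{-\eta|s_1|-\eta^2U_1}+e^{-\eta|1-s_1|-\eta^2U_2}$ has at least $2^{p-1}+1$ local maxima. When $p=3$, they lie near
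$$(0,0,0),\quad(\tfrac14,\tfrac12,1),\quad(\tfrac12,1,0),\quad(\tfrac34,\tfrac12,1),\quad(1,0,0).$$
Lemma 1 converts this function into a mixture of two cMSGHDs.

Now take $p=11$, the dimension of the AIS data analyzed by Tortora et al. (2019). Two Gaussians have at most 12 modes, whereas two cMSGHDs can have 1025. At most six of these can be pairwise $0.1$-separated: by (7) below, the square roots of their posterior probability vectors lie on a quarter circle at angles exceeding $\arccos e^{-0.05}>0.31$. One CGHD can have 462 local maxima that are pairwise $0.69$-separated.

## 7 Discussion

The convexity constraint does not make the number of modes comparable to the number of components. It does guarantee that the number of deep modes is bounded independently of the dimension, and Theorem 2 gives the best possible guarantee.

These are worst-case results. The convex examples use indices close to one and widely differing scales, and nothing is claimed about how often fitted models resemble them. The exact exponential rate in Theorem 1 is not determined, and its upper bounds cover only the two boundary families. It also remains open whether exponentially many modes can occur when all indices are fixed at, say, $\lambda=2$.

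## Appendix A: Triangular Frames

Call $\rho(u)=\gamma|u|-\beta u$ *V-shaped* if $\gamma>|\beta|$. Call $F$ *triangular* if
$$F(s)=c\exp\Big\{-\sum_{j=1}^p\rho_j([Ls-m]_j)\Big\},$$
where $c>0$, each $\rho_j$ is V-shaped, and $L$ is lower triangular with unit diagonal. Diagonal entries $-1$ may also be allowed, by reflecting $\rho_j$.

**Lemma 1.** *Let $F_1,\dots,F_G$ be triangular and $\varepsilon>0$. There are an invertible diagonal matrix $D$, constants $c_g>0$, and cMSGHD densities $f_g$ such that*
$$\sup_s|c_gf_g(Ds)-F_g(s)|<\varepsilon\qquad\text{for all }g.$$
*The $f_g$ may instead be taken hyperbolic or Laplace.*

*Proof.* Let $D=\operatorname{diag}(\xi,\xi^2,\dots,\xi^p)$, and consider one $F_g$. Its matrix is $L=e^J$, where $J=\log L$ is strictly lower triangular. Let $S$ be the skew-symmetric matrix with $S_{ij}=\xi^{i-j}J_{ij}$ for $i>j$.

The matrix $D^{-1}SD$ agrees with $J$ on and below the diagonal, and is $O(\xi^2)$ above it. Hence $\mathbf\Gamma'=e^S$ is orthogonal and
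$$L_\xi=D^{-1}\mathbf\Gamma'D\longrightarrow L\qquad(\xi\downarrow0).$$
Because $F_g$ is continuous and vanishes at infinity, replacing $L$ by $L_\xi$ changes it by a uniformly small amount. With $x=Ds$, we have $[L_\xi s]_j=\xi^{-j}[\mathbf\Gamma'x]_j$, so the new function is a multiple of a Laplace component in $x$. One small $\xi$ serves for all $g$.

Next, $e^{\beta u-\gamma|u|}$ is the uniform limit of $e^{\beta u-\gamma\sqrt{\kappa^2+u^2}}$ as $\kappa\downarrow0$. For fixed $\kappa$, the latter is the limit of $\sqrt{2/\pi}\,e^{\beta u}k_\lambda(\gamma\sqrt{\kappa^2+u^2})$ as $\lambda\downarrow1$. This limit is also uniform, because the bound $k_\lambda(z)\le(1+z)K_1(z)$ for $1\le\lambda\le3/2$ controls the tails. All factors are bounded, so their products converge uniformly. ∎

Invertible linear maps and multiplication by positive constants change neither the number of modes nor $N_\delta$.

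## Appendix B: The Number of Modes

### B.1 Folding

Let $T(y)$ be the distance from $y$ to the nearest even integer. Put $y_k(s)=k+s$ for even $k$ and $y_k(s)=k+1-s$ for odd $k$. With $u_+=\max(u,0)$, define the convex function
$$\Psi(y,s)=2\sum_{k=0}^{G-1}(y-y_k(s))_+.$$

**Lemma 2.** *Let $0\le y\le G$.*

*(a) If $0\le s\le1$, then $\Psi(y,s)+s^2\ge y^2$, with equality if and only if $s=T(y)$.*

*(b) If $s\le0$, then $\Psi(y,s)\ge\Psi(y,0)-2s$. If $s\ge1$, then $\Psi(y,s)\ge\Psi(y,1)$.*

*Proof.* (a) The nodes $y_{-1}\le y_0\le\dots\le y_G$ span an interval containing $[0,G]$, and $y_{k-1}+y_k=2k$. The function $\Psi(\cdot,s)$ vanishes at $y_{-1}=-s$ and has slope $2k$ on $[y_{k-1},y_k]$. It therefore interpolates $y^2-s^2$ at the nodes, and on that interval
$$\Psi(y,s)+s^2-y^2=(y-y_{k-1})(y_k-y)\ge0.$$
Equality means $y\in2\mathbb Z\pm s$, that is, $s=T(y)$.

(b) Pair the terms with indices $(1,2),(3,4),\dots$. Each pair is convex and even in $s$, so it is smallest at $s=0$. An unpaired last term is nonnegative and vanishes at $s=0$. The term $k=0$ equals $2(y-s)$ for $s\le0$. This gives the first inequality.

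For the second, use the pairs $(0,1),(2,3),\dots$, which are symmetric about $s=1$. An unpaired last term now vanishes at $s=1$. ∎

Define convex functions $V_j(s_j,\dots,s_p)$ by
$$V_p=s_p,\qquad V_{j-1}=G^{-2}\{\Psi(Gs_{j-1},s_j)+V_j\}.$$

**Lemma 3.** *(a) If $s_j\in[0,1]$, then $V_j\ge s_j^2$. Equality holds at exactly one point for each $s_j\in[0,1]\cap G^{-(p-j)}\mathbb Z$, and for no other $s_j\in[0,1]$.*

*(b) If $s_j\notin[0,1]$, then $V_j\ge s_j$.*

*Proof.* First, (a) implies (b). If $s_j>1$, join the given point to the equality point with first coordinate $0$. Where the segment has first coordinate $1$, part (a) and convexity give $1\le V_j/s_j$. If $s_j<0$, use the equality point with first coordinate $1$ to obtain $0\le(V_j-s_j)/(1-s_j)$.

Part (a) is clear for $j=p$. Assume it for $j$, and let $y=Gs_{j-1}\in[0,G]$. By Lemma 2 and (b),
$$\Psi(y,s_j)+V_j\ \ge\ \begin{cases}\Psi(y,0)-s_j>y^2,&s_j<0,\\ \Psi(y,s_j)+s_j^2\ge y^2,&0\le s_j\le1,\\ \Psi(y,1)+s_j>y^2,&s_j>1.\end{cases}$$
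The value $y^2$ is attained exactly when $s_j=T(y)$ and $(s_j,\dots,s_p)$ is an equality point for $V_j$. Finally, $T(y)\in G^{-(p-j)}\mathbb Z$ if and only if $s_{j-1}\in G^{-(p-j+1)}\mathbb Z$. ∎

### B.2 Proof of Theorem 1, Part 1

Let $N=G^{p-1}$, let $d=(-s_1)_++(s_1-1)_+$, and put
$$E=3d+V_1-s_1^2.$$
If $0<d<2$, Lemma 3(b) gives $E\ge2d-d^2>0$. By Lemma 3(a), $E$ is therefore nonnegative on the strip $d<2$ and has exactly $N+1$ zeros there. Call them $v_0,\dots,v_N$, where $v_i$ has first coordinate $i/N$.

Consider the convex function $W=3d+V_1-s_1$. The convex functions
$$W+s_1=E+s_1^2,\qquad W-s_1=E+(s_1-1)^2-1$$
have strict local minima at $v_0$ and $v_N$, respectively. Both therefore tend to infinity as $\|s\|\to\infty$, and so does their average $W$.

We next divide $W$ among the components. Put $\ell_{g1}=-s_1$ for $g\ne2$, $\ell_{21}=s_1-1$, and $\ell_{gj}=Gs_{j-1}-y_{g-1}(s_j)$ for $j\ge2$. Then
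$$W=b's+\sum_{g=1}^G\sum_{j=1}^pw_{gj}(\ell_{gj})_+$$
for some vector $b$ and weights $w_{gj}>0$. The recession function $\lim_{r\to\infty}W(rs)/r$ is the support function of
$$Z=\Big\{b+\sum_{g,j}\theta_{gj}w_{gj}\nabla\ell_{gj}:0\le\theta_{gj}\le1\Big\}.$$
It is positive for $s\neq0$, so $0$ is interior to $Z$. An affine map sends the relative interior of a convex set onto that of its image (Rockafellar, 1970, Theorem 6.6). Thus $0$ is obtained with every $\theta_{gj}\in(0,1)$, and
$$W=\text{constant}+\sum_{g=1}^GU_g,\qquad U_g=\sum_{j=1}^pw_{gj}\{(\ell_{gj})_+-\theta_{gj}\ell_{gj}\}.$$
Each summand is V-shaped in $\ell_{gj}$. For $\eta>0$, the functions
$$F_1=e^{-\eta|s_1|-\eta^2U_1},\qquad F_2=e^{-\eta|1-s_1|-\eta^2U_2},\qquad F_g=e^{-\eta^2U_g}\quad(g\ge3)$$
are therefore triangular.

Let $F=\sum_gF_g$, and let $\tilde F$ be obtained by removing the two displayed absolute values. Then $F\le\tilde F$, with equality at each $v_i$. Uniformly on compact sets,
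$$\begin{aligned}\tilde F&=G-\eta+\eta^2\Big\{s_1^2-s_1+\tfrac12-\sum_gU_g\Big\}+O(\eta^3)\\&=G-\eta+\eta^2(\text{constant}-E)+O(\eta^3).\end{aligned}$$
Choose disjoint closed balls $B_i$ about the $v_i$, inside the strip. For small $\eta$,
$$F(v_i)>\max_{\partial B_i}F\qquad\text{for every }i.\tag{4}$$
By Lemma 1, (4) also holds for $f(Ds)$, where $f$ is a mixture in any of the three classes.

It remains to make the maxima strict. Multiplying $f(x)$ by $e^{c'x}$ and normalizing changes only the mixing proportions and the parameters $\beta$. For small $c$, this preserves the class and (4). The convex function $c\mapsto\max_{x\in DB_i}\{\log f(x)+c'x\}$ is differentiable almost everywhere, and every maximizer is a subgradient. For almost every small $c$, each $DB_i$ thus contains a unique maximizer. It is interior by (4), so it is a mode. ∎

### B.3 Proof of Theorem 1, Parts 2 and 3

The log-densities of $G$ Laplace components are affine on each face of an arrangement of at most $Gp$ hyperplanes. The mixture is therefore convex on each face. A strict local maximum must be a vertex, and there are at most $\binom{Gp}p$ vertices.

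For Part 3, we use the ridgeline of Ray and Lindsay (2005). The functions $u_g=\log(\pi_gf_g)$ have negative definite Hessians and tend to $-\infty$ at infinity. Hence $tu_1+(1-t)u_2$ has a unique maximizer $x(t)$, analytic on $[0,1]$. A critical point of $f$ with posterior probability $t=\pi_1f_1/f$ equals $x(t)$, and $t$ is a zero of
$$\psi(t)=u_1(x(t))-u_2(x(t))-\log\{t/(1-t)\}.$$
With $b=\nabla u_1-\nabla u_2$ and $H=-t\nabla^2u_1-(1-t)\nabla^2u_2$,
$$\frac{d\psi}{dt}=b'H^{-1}b-\frac1{t(1-t)}.$$
This is analytic on $(0,1)$ and tends to $-\infty$ at both ends, so it has finitely many zeros.

Put $y_{gj}=[\mathbf\Gamma_g'x]_j-\mu_{gj}$ and $\sigma_{gj}=(\kappa_{gj}^2+y_{gj}^2)^{-1/2}$. The gradient and Hessian of $u_g$ are polynomials in $(x,\sigma)$ of degrees two and three. Each zero of $d\psi/dt$ gives a real solution of
$$\sigma_{gj}^2(\kappa_{gj}^2+y_{gj}^2)=1,\qquad t\nabla u_1+(1-t)\nabla u_2=0,$$
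$$Hv=b,\qquad b'v=w^2,\qquad t(1-t)w^2=1,$$
with $\sigma_{gj},w>0$. Conversely, a solution with these signs is determined by $t$, which must be such a zero. These solutions are therefore isolated.

A subset of $\mathbb R^n$ defined by polynomial equations of degree at most $k$ has at most $k(2k-1)^{n-1}$ connected components (Milnor, 1964). Here $k=5$ and $n=4p+2$. Rolle's theorem completes the proof. ∎

## Appendix C: Separated Modes

### C.1 The Upper Bound in Theorem 2

Let $t_g(x)=\pi_gf_g(x)/f(x)$. Log-concavity gives, for $0\le r\le1$,
$$f((1-r)x+ry)\ge f(x)^{1-r}f(y)^r\sum_gt_g(x)^{1-r}t_g(y)^r.\tag{5}$$
The right side is at least $e^{-C(t(x),t(y))}\min(f(x),f(y))$. Thus $\delta$-separated points have $C(t(x),t(y))>\delta$, and $N_\delta(f)\le A_G(\delta)$. ∎

### C.2 Mixtures from Polytopes

Let $P=\{x\in\mathbb R^d:\ell(x)\ge0\}$ be nonempty and bounded, where $\ell:\mathbb R^d\to\mathbb R^m$ is affine. Let $a:\mathbb R^d\to\mathbb R^G$ be affine. With exponentials and inequalities taken coordinatewise, define the compact sets
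$$\mathcal K=\{u:0\le u\le e^{a(x)}\text{ for some }x\in P\},\qquad\mathcal K_\delta=\Big\{u\in\mathcal K:\sum_gu_g\ge e^{-\delta}\Big\}.$$

**Lemma 4.** *Suppose that $N$ probability vectors $t^i=e^{a(x^i)}$, with $x^i\in P$, lie in different connected components of $\mathcal K_\delta$. Then some mixture $f$ of $G$ cMSGHDs on $\mathbb R^{d+Gm}$ has $N_\delta(f)\ge N$.*

*Proof.* Let $\bar a_g=\max_Pa_g$. By linear programming duality, $\bar a_g-a_g=\sum_jc_{gj}\ell_j$ with all $c_{gj}\ge0$. For $z=(x,y^1,\dots,y^G)$, where $y^g\in\mathbb R^m$, define triangular functions by
$$\begin{aligned}\log F_{g,n}(z)=\bar a_g-\frac{\|x\|_1}n&-\sum_j\Big\{\Big(c_{gj}+\frac1n\Big)(y_j^g)_++n(-y_j^g)_+\Big\}\\&-n\sum_{h\ne g}\|y^h-\ell(x)\|_1.\end{aligned}$$
Write $F_n=(F_{1,n},\dots,F_{G,n})$ and $z^i=(x^i,\ell(x^i),\dots,\ell(x^i))$. We claim that
$$F_n(z^i)\to t^i,\qquad\sup_z\operatorname{dist}(F_n(z),\mathcal K)\to0.\tag{6}$$

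The first statement is immediate. For the second, since $F_{g,n}\le e^{\bar a_g}$, it suffices to show that any subsequential limit $u$ of a sequence $F_n(z_n)$ lies in $\mathcal K$. If at most one coordinate $u_g$ is positive, use a maximizer of $a_g$ on $P$.

If two coordinates are positive, then $y_n^h-\ell(x_n)\to0$ for every $h$. The negative part of $y_n^g$ also tends to zero whenever $u_g>0$. Hence $\ell(x_n)\ge-o(1)$. Because $P$ is bounded, a subsequence of $x_n$ converges to some $x\in P$. Then $u_g\le\exp\{\bar a_g-\sum_jc_{gj}\ell_j(x)\}=e^{a_g(x)}$ for all $g$, proving (6).

By Lemma 1 with $\varepsilon=1/n$, we may replace the $F_{g,n}$ by multiples of cMSGHD densities, in rescaled coordinates, and retain (6). Suppose that some pair $z^i,z^k$ is not $\delta$-separated for infinitely many $n$. The components joining them have compact connected images under $F_n$, all inside one bounded set. A subsequence of these images converges in Hausdorff distance to a connected set. By (6), this set lies in $\mathcal K_\delta$ and contains $t^i$ and $t^k$, a contradiction. ∎

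### C.3 Equality in Theorem 2

Let $t^1,\dots,t^N$ have pairwise Chernoff information greater than $\delta$. Take $P$ to be the probability simplex in $\mathbb R^N$, with vertices $e_i$, and put $a_g(x)=\sum_ix_i\log t_g^i$. The function $S(x)=\sum_ge^{a_g(x)}$ is convex.

Fix $i$. For each $k\ne i$, choose $m_k=(1-r_k)e_i+r_ke_k$ with $0<r_k<1$ and $S(m_k)<e^{-\delta}$. Let
$$\Lambda(x)=x_i-\sum_{k\ne i}\frac{1-r_k}{r_k}x_k.$$
If $x\in P$ and $\Lambda(x)=0$, then $x=\sum_{k\ne i}(x_k/r_k)m_k$ is a convex combination of the $m_k$. Hence $S(x)<e^{-\delta}$.

Let $\mathcal K^\pm$ consist of those $u\in\mathcal K_\delta$ with $u\le e^{a(x)}$ for some $x\in P$ satisfying $\pm\Lambda(x)\ge0$. These two compact sets cover $\mathcal K_\delta$. They are disjoint: the set $\{x\in P:u\le e^{a(x)}\}$ is convex, so for a common point $u$ it would contain a zero of $\Lambda$, forcing $\sum_gu_g<e^{-\delta}$.

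Finally, $t^i\in\mathcal K^+$ and $t^k\in\mathcal K^-$ for $k\ne i$. Lemma 4 applies. ∎

### C.4 Proof of (3)

Let $h=\|\sqrt t-\sqrt\tau\|$ and $\varphi(r)=-\log\sum_gt_g^{1-r}\tau_g^r$. This function is concave, vanishes at $0$ and $1$, and has $\varphi(1/2)=-\log(1-h^2/2)$. Therefore
$$-\log(1-h^2/2)\le C(t,\tau)\le-2\log(1-h^2/2).\tag{7}$$
Moreover, $-\varphi''(r)$ is the variance of $\log(\tau_g/t_g)$ under weights proportional to $t_g^{1-r}\tau_g^r$. If all coordinates of $\sqrt t$ and $\sqrt\tau$ are at least a fixed $\varepsilon$, these weights are $(1+O(h))t_g$, uniformly in $r$. Thus $\varphi''$ is constant up to a factor $1+O(h)$, and $C(t,\tau)=(1+O(h))h^2/2$.

We use Theorem 2.2 of Borodachov et al. (2007). On a compact $d$-rectifiable set of $d$-dimensional measure $\mathcal H>0$, the largest number of points at mutual distance at least $r$ is asymptotic to
$$\Delta_d\,\mathcal H\,\Gamma(1+d/2)\,\pi^{-d/2}(2/r)^d\qquad(r\to0).$$
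Take $d=G-1$. The vectors $\sqrt t$ fill the positive part of the unit sphere, which has measure $2^{1-G}\pi^{G/2}/\Gamma(G/2)$. On the part where all coordinates are at least $\varepsilon$, apply the formula with $r\sim\sqrt{2\delta}$. The remainder has measure $O(\varepsilon)$ and, by (7), contributes at most $\{O(\varepsilon)+o(1)\}\delta^{-d/2}$ points. Letting $\delta\to0$ and then $\varepsilon\to0$ gives (3). ∎

### C.5 Proof of Theorem 3

For $M$ a power of two, let $q_M$ be the linear interpolant of $s^2$ on $[0,1]$ at the multiples of $1/M$. It is increasing and 2-Lipschitz. Also $0\le q_M(s)-s^2\le1/(4M^2)$, with the upper bound attained midway between nodes.

The sawtooth identity (cf. Yarotsky, 2017) is
$$q_{2M}(s)=s-\tfrac14\{2\sigma-q_M(\sigma)\},\qquad\sigma=\min(2s,2-2s).$$
It follows by scaling on $[0,1/2]$ and the symmetry of $s-q_{2M}(s)$ about $1/2$. Since $2\sigma-q_M(\sigma)$ increases, one may instead minimize the right side over $0\le\sigma\le\min(2s,2-2s)$. By induction, the epigraph of $q_M$ in $[0,1]^2$ is the projection of a polytope with $O(\log M)$ variables and inequalities.

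Let $L=\log(4G)$ and $M\ge L$. For $-L\le z\le0$, define $e_M(z)$ by applying $q_M$ to $1+z/M$ a total of $\log_2M$ times. Compared with exact squaring, each step at most doubles the previous error and adds $1/(4M^2)$. Hence $e_M(z)=e^z+O(1/M)$. The function $e_M$ is increasing, and chaining the epigraphs represents it with $O(\log^2M)$ variables and inequalities.

Let $n$ be the largest power of two with $5n^2\delta\le1$, and put $M=n^3$. On $[-L,0]^G$, define
$$R(a)=\sum_{g<G}q_n(e_M(a_g/2))+e_M(a_G).$$
For a constant $c$ depending only on $G$,
$$\Big|R(a)-\sum_ge^{a_g}-\sum_{g<G}\{q_n(e^{a_g/2})-e^{a_g}\}\Big|\le c/n^3.\tag{8}$$
The set $Q=\{a:R(a)\le1+c/n^3\}$ is the projection of a polytope $P$ with $O(\log^2n)$ variables and inequalities. Use this polytope and projection in Section C.2.

Consider the probability vectors $t$ for which $\sqrt{t_g}$ is a multiple of $1/n$ in $[1/(2\sqrt G),1/\sqrt G]$ for every $g<G$. There are at least $\{n/(2\sqrt G)-1\}^{G-1}$ of them, and each has $\log t\in Q$ by (8).

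A connected subset of $\mathcal K$ containing two of them also contains a point $u$ for which, for some $h<G$, $\sqrt{u_h}$ is midway between two nodes in that interval. Choose $a\in Q$ with $u\le e^a$. Since $R$ is increasing, $a_h$ can be lowered to $\log u_h$ without leaving $Q$. For small $\delta$, (8) then gives
$$\sum_gu_g\le1-\frac1{4n^2}+\frac{2c}{n^3}<1-\frac1{5n^2}\le e^{-\delta}.$$
The chosen vectors therefore lie in different components of $\mathcal K_\delta$, and Lemma 4 completes the proof. ∎

## Appendix D: Non-Convex Components

*Proof of Theorem 4.* Write a multiple of $f$ as $F_1+F_2$. Suppose that points $v$ lie in the interiors of disjoint closed boxes, and that:

- $F_1(v)=F_2(v)=1$ for each $v$;
- both functions are at most $1+\varepsilon$ on each box;
- on each face of each box, one of the two functions is at most $\varepsilon$.

If $1+2\varepsilon<2e^{-\delta}$, the points are pairwise $\delta$-separated. For $\delta<\log2$, it suffices to arrange these conditions for arbitrarily small $\varepsilon$.

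*Part 1.* Consider
$$h_n(x)=e^{nx}k_\lambda\Big(\sqrt{(n^2+1)(n^{-2}+x^2)}\Big).$$
We have $h_n(0)\to k_\lambda(1)>0$. The Bessel asymptotic gives $h_n(x)\to0$ for $x<0$, and $h_n(x)\sim\sqrt{\pi/2}\,(nx)^{\lambda-1}\to0$ locally uniformly for $x>0$. By unimodality, the mode of $h_n$ tends to zero. Translate $h_n$ so that its mode is exactly zero. For fixed $0<r<1/2$,
$$\frac{h_n(\pm r)}{h_n(0)}\to0,\qquad\max_{|u|\le r}\frac{h_n(1+u)}{h_n(1)}\to(1-r)^{\lambda-1}.$$

Take $F_1\propto\prod_jh_n(x_j)$ and $F_2\propto\prod_jh_n(1-x_j)$. Use the points of $\{0,1\}^p$ with $\lfloor p/2\rfloor$ ones, and boxes of half-width $r$. By symmetry, both functions can be scaled to equal one at all these points. On a face in direction $j$, $F_1\to0$ if $v_j=0$, and $F_2\to0$ if $v_j=1$. Choosing $r$ small and then $n$ large gives the three conditions.

*Part 2.* Take zero location, $\mathbf\Gamma=\mathbf\Phi=\mathbf I$, $\alpha=(a,\dots,a)'$, $\lambda_j=0$, and $\omega_j=\omega=a^{-6}$ for $1\le j\le p$. Each factor of the multiple scaled part is proportional to
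$$h(x)=\frac{\exp\{ax-\sqrt{(a^2+\omega)(x^2+\omega)}\}}{\sqrt{x^2+\omega}}\le\min(a^3,|x|^{-1}).$$
As $a\to\infty$, we have $h(0)\sim a^3$ and $h(\pm a^{-2})\le a^2$. Also $h(x)\sim1/a$ uniformly on $|x-a|\le\sqrt a$.

The Gaussian factor $e^{-(x-a)^2/2}$ is at most $e^{1/a}$ times its value at zero on $|x|\le a^{-2}$. On $|x-a|\le\sqrt a$, it is largest at $a$ and falls by the factor $e^{-a/2}$ at the endpoints.

Use the points of $\{0,a\}^p$ with $\lfloor p/2\rfloor$ nonzero coordinates, and the boxes formed from these two intervals. For large $a$, the conditions hold with room to spare for multiples of $\prod_jh(x_j)$ and $e^{-\|x-\alpha\|^2/2}$. Fix such an $a$.

As $\omega_0\to\infty$ with $\lambda_0=0$, the argument in (2) is $z=\omega_0+(\|\alpha\|^2+\|x\|^2)/2+o(1)$. A multiple of $f_{\rm GH}$ therefore converges to this Gaussian function uniformly on compact sets. It is symmetric in the coordinates, so it can replace the Gaussian for large $\omega_0$. The relative scaling of the two parts determines $\varpi\in(0,1)$.

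*The case $\delta\ge\log2$.* In both classes, each part has connected upper-level sets. Those of $f_{\rm GH}$ are convex, and those of an MSGHD are star-shaped about its mode. Among any three points, there are two, $x$ and $y$, at which the same part supplies at least half of $f$. An upper-level set of that part joins them inside $\{f\ge\frac12\min(f(x),f(y))\}$, so they are not $\delta$-separated. ∎
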